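# A Second Critical Arrival Probability for Stationary Equilibria of a Local and Remote Game with Voluntary Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local and remote stochastic nonzero-sum game, the local player is selfish, yet it always sends the state over the lossy uplink. This paper asks what happens when it may withhold a packet and let the remote player take it for a loss. We consider a local player without an actuator and long-run average quadratic costs that differ by a generic set-point shift of size $b$. The plant has a simple, strictly dominant pole $a>1$. First, a stationary Nash equilibrium exists if and only if the arrival probability $p$ exceeds the cooperative threshold $p_c=1-a^{-2}$. Second, there is an explicit larger threshold $p^*$, depending only on $a$. For $p>p^*$, the remote player's cost is bounded uniformly in $b$. For $p_c<p<p^*$, it grows as $b^{\alpha+o(1)}$ in every stationary equilibrium, with an explicit $\alpha\in(0,1)$. A numerical example evaluates the thresholds and the exponent.

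**Index Terms:** Local and remote game, packet loss, voluntary disclosure, Nash equilibrium, critical probability.

## I. Introduction

A basic question in networked control is how reliable a link must be. For a local and a remote controller that cooperate, the optimal laws are known [2], [3], [4]. If the local controller only senses, a finite average cost is achievable exactly when the arrival probability exceeds $p_c=1-a^{-2}$, where $a$ is the spectral radius of the plant [3].

Li, Qi and Lv [1] gave the two controllers separate costs, and a related game with delayed measurements appears in [5]. In both works the flow of information is fixed. Communication is a decision in [6], [7], where it carries a price, and in event-triggered control [8], where sensor and controller share an objective. The strategic senders of [9], [10] have biased quadratic objectives and may distort their messages.

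The model of [1] raises a further question. The uplink is operated by one of the players, and the other cannot tell a withheld packet from a lost one. *How reliable must the uplink be if the local player transmits only when this serves its own cost?*

Hiding behind a chance of involuntary silence is the mechanism of Dye's disclosure model [11], which has a continuous-time version in [12]. The closest earlier work is that of Kremer, Schreiber and Skrzypacz [13]. They show that a forward-looking, risk-neutral manager discloses a scalar random walk by a threshold rule, sometimes against his immediate interest. Our problem differs in two respects. The hidden state is an unstable vector process, so the cost is decided by very rare long silences. Moreover, the sender's cost is quadratic, so a threshold rule cannot be presumed. To our knowledge, this literature does not contain the critical probability or the exponent found here.

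We reduce the game to a stopping problem between two arrivals. During a long silence, every stationary equilibrium is then shown to follow a planar recursion with a single admissible orbit. Under Assumptions 1 and 2 below, and with no local actuator, this gives two results.

1. Stationary equilibria exist exactly when $p>p_c$ (Theorem 1).
2. A second threshold $p^*>p_c$ separates a remote cost that is bounded in the set-point disagreement from one that grows as an explicit power of it (Theorem 2).

Section II formulates the game. Sections III and IV prove the two theorems. Section V gives an example, and Section VI concludes.

*Notation:* $|x|_Q^2=x^TQx$, $x^+=\max(x,0)$ and $\mathbb E[X;F]=\mathbb E[X1_F]$. The standard normal tail is $\bar\Phi$. The letter $C$ denotes positive constants that may depend on $A,B,Q,M,\Sigma,r,p$, but not on $b$, the equilibrium or the time index.

## II. Problem Formulation

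The plant is that of [1] with $B^L=0$:
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0.\tag{1}$$
Here $u_k$ is the remote input and the $w_k$ are i.i.d. $N(0,\Sigma)$ with $\Sigma>0$. The channel variables $\gamma_k$ are i.i.d. Bernoulli with mean $p\in(0,1)$, independent of the noise. Put $q=1-p$.

At time $k\ge1$, the local player chooses $d_k\in\{0,1\}$. The state arrives if and only if $\beta_k=d_k\gamma_k=1$, and the remote player then chooses $u_k$. Time $0$ counts as an arrival. Apart from private randomization, the information sets are
$$\mathcal F_k^L=\sigma\{x_{0:k},u_{0:k-1},\beta_{1:k-1}\},\qquad \mathcal F_k^R=\sigma\{\beta_i,\beta_ix_i:i\le k\}.$$
For a fixed vector $r$ and $b\ge1$, the costs are
$$J^R=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\big[|x_k|_Q^2+|u_k|_M^2\big],\qquad J^L=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\big[|x_k-br|_Q^2+|u_k|_M^2\big].\tag{2}$$

**Assumption 1.** $Q>0$, $M>0$, and $(A,B)$ is stabilizable.

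Let $P$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,M)$. Set
$$H=M+B^TPB,\quad K=-H^{-1}B^TPA,\quad \Gamma=K^THK,\quad c^T=-r^TQ(I-A-BK)^{-1}BK.$$
Note that $|c^Te|\le C|e|_\Gamma$ for all $e$.

**Assumption 2.** $A$ has an algebraically simple eigenvalue $a>1$ with eigenvector $v$, all other eigenvalues have modulus less than $a$, and $c^Tv\ne0$.

Since $A+BK$ is stable, $BKv\ne0$. Hence $|v|_\Gamma>0$, and the condition $c^Tv\neq0$ excludes only a hyperplane of directions $r$. Both assumptions are in force throughout.

**Remark 1.** After a constant coordinate is appended to the state, the stage costs in (2) have the form used in [1]. If transmission is compulsory, $b$ has no effect on the remote player. Any dependence of $J^R$ on $b$ is therefore caused by withholding.

**Problem.** Find the $p$ for which a stationary Nash equilibrium exists, and determine how $J^R$ depends on $b$ in such equilibria.

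## III. Stationary Nash Equilibrium

The *age* is the time since the last arrival, and a *cycle* runs from one arrival up to the next. Let $\xi_1,\xi_2,\dots$ be the noises that follow an arrival, and put
$$\mathcal G_j=\sigma\{\xi_1,\dots,\xi_j\},\qquad X_j=\sum_{i=1}^jA^{j-i}\xi_i.$$
At age $j$ we have $x_k=\bar x_k+X_j$, where $\bar x_k$ is the noise-free prediction from the last received state and the applied inputs.

A *rule* withholds, $j$ steps after the last arrival, with a $\mathcal G_j$-measurable probability $\pi_j$. Given the noises, the silence then reaches age $j$ with probability $\chi_j=\prod_{i\le j}(q+p\pi_i)$. We identify rules with the adapted sequences $\chi$ satisfying
$$\chi_0=1,\qquad 0\le\omega_j:=\chi_j-q\chi_{j-1}\le p\chi_{j-1}.\tag{3}$$
They form a convex set $\mathcal X$, compact and metrizable in the product of the weak $L^2$ topologies. The rule that always transmits is $\chi^0_j=q^j$. The *truncation* of $\chi$ at $j$ replaces $\chi_i$ by $q^{i-j}\chi_j$ for $i>j$.

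For a rule $\chi$, define
$$S_j=\mathbb E\chi_j,\quad \mu_j=\frac{\mathbb E[X_j\chi_j]}{S_j},\quad e_j=X_j-\mu_j,\quad D_j=\mathbb E[|e_j|_\Gamma^2\chi_j],\quad T=\sum_{j\ge0}S_j,\quad D=\frac1T\sum_{j\ge1}D_j.$$
Thus $S_j\ge q^j$ and $\mathbb E[e_j\chi_j]=0$.

**Definition 1.** A rule $\chi$ is a *stationary Nash equilibrium* if, together with the remote law
$$u_k=K(\bar x_k+\mu_j)\quad\text{at age } j,\tag{4}$$
it gives finite costs, and neither player can lower its cost by any other strategy. Deviations may be nonlinear, randomized and history dependent.

Two lemmas prepare the existence theorem.

**Lemma 1.** For every rule the following hold.

(a) If $\zeta$ is a centered Gaussian vector with $\mathbb E|\zeta|^2\le\sigma^2$, then $\mathbb P(|\zeta|>x)\le\sqrt2e^{-x^2/4\sigma^2}$, and $\mathbb E[|\zeta|^2\chi_j]\le Cj\sigma^2S_j$ for $j\geq 1$. In particular, $|\mu_j|\le C\sqrt j\,a^j$ and $D_j\le Cja^{2j}S_j$.

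(b) For $i>j\ge0$, $\mathbb P(|e_i|_\Gamma\le x\mid\mathcal G_j)\le Cxa^{j-i}$. Hence $\sum_{i>j}\mathbb P(|e_i|^2_\Gamma\le x\mid\mathcal G_j)\le C\ln(2+x)$.

*Proof.* (a) We have $\mathbb Ee^{|\zeta|^2/4\sigma^2}\le\sqrt2$. Apply Markov's inequality, and then Jensen's inequality under the density $\chi_j/S_j\le q^{-j}$. Finally, $\mathbb E|X_j|^2\le Ca^{2j}$.

(b) We have $|v^T\Gamma e_i|\le|v|_\Gamma|e_i|_\Gamma$. Given $\mathcal G_j$, the variable $v^T\Gamma e_i$ is Gaussian. Its standard deviation is at least $|\Sigma^{1/2}(A^T)^{i-j-1}\Gamma v|\ge a^{i-j}/C$, because $v^T(A^T)^{l}\Gamma v=a^l|v|_\Gamma^2$. ∎

Keep the errors $e_j$ of $\chi$ fixed, and put $\epsilon=1/(2b)$. For $\kappa\in\mathbb R$ and another rule $\chi'$, let
$$g(e)=c^Te-\epsilon|e|_\Gamma^2+\kappa,\qquad g_j=g(e_j),\qquad U(\chi')=\sum_{j\ge1}\mathbb E[g_j\chi_j'].$$
Let $\bar g_j=(g_j+\frac\epsilon2|e_j|_\Gamma^2)^+$. For fixed $b$, Lemma 1(b) gives $\mathbb E\bar g_j=O(a^{-j})$, uniformly in $\chi$ and locally uniformly in $\kappa$. Therefore $U(\chi')\in[-\infty,\infty)$ is the decreasing limit of
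$$U_L(\chi')=\sum_{j\le L}\mathbb E[g_j\chi'_j]+\sum_{j>L}\mathbb E\bar g_j,\tag{5}$$
and each $U_L$ is jointly continuous in $(\chi',\chi,\kappa)$.

Lemma 1(b) also gives $\mathbb E\chi'_j\le\mathbb E[|e_j|_\Gamma^2\chi'_j]+Ca^{-j}$. Hence $U(\chi')$ is finite exactly when $\sum_j\mathbb E[|e_j|^2_\Gamma\chi_j']<\infty$, and in that case $T'=\sum_{j\ge0}\mathbb E\chi_j'<\infty$.

**Lemma 2.** A rule $\chi$ is a stationary Nash equilibrium if and only if $\sum_jD_j<\infty$ and $\chi$ maximizes $U$ for $\kappa=\epsilon D$. In that case
$$U(\chi)=-\kappa,\qquad J^R=\mathrm{Tr}(P\Sigma)+D,\qquad J^L=J^R+b^2|r|_Q^2.$$

*Proof.* Completing squares and summing (1) give
$$\sum_{k<N}\mathbb E\big[|x_k|_Q^2+|u_k|_M^2\big]=N\,\mathrm{Tr}(P\Sigma)+\sum_{k<N}\mathbb E|u_k-Kx_k|_H^2-\mathbb E|x_N|_P^2,$$
$$(I-A-BK)\sum_{k<N}\mathbb Ex_k=B\sum_{k<N}\mathbb E[u_k-Kx_k]-\mathbb Ex_N.\tag{6}$$
If the costs are finite, then $Q>0$ makes the terminal terms bounded along a subsequence of $N$. If $\mathbb E|u_k-Kx_k|^2$ is bounded, they are bounded for all $N$.

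Under (4), $u_k-Kx_k=-K\tilde x_k$, where $\tilde x_k=e_j$ at age $j$. By (6), apart from terminal terms, the local player's expected cost per step is
$$\mathrm{Tr}(P\Sigma)+b^2|r|_Q^2+\mathbb E\big[|\tilde x_k|_\Gamma^2-2bc^T\tilde x_k\big].\tag{7}$$
Suppose that $\sum_jD_j<\infty$ and $\kappa=\epsilon D$. The bracket in (7) then equals $D-2bg(\tilde x_k)$. By the renewal reward theorem, a rule $\chi'$ with finite $U(\chi')$ has cost
$$J^L(\chi')=\mathrm{Tr}(P\Sigma)+b^2|r|_Q^2+D-2b\,\frac{U(\chi')+\kappa}{T'}.\tag{8}$$
Also $U(\chi)=-\epsilon DT+\kappa(T-1)=-\kappa$. This yields the cost formulas.

*Necessity.* Suppose that $T=\infty$. Then the expected number of cycles begun before $N$ is $o(N)$. By Lemma 1(b), for every $x$ the expected fraction of steps with $|\tilde x_k|_\Gamma^2\le x$ tends to zero, so $J^R=\infty$. Hence $T<\infty$. The renewal reward theorem now gives $D<\infty$, and (8) shows that $\chi$ maximizes $U$.

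*Sufficiency.* Under a rule, the arrival times do not depend on the inputs. Condition on the arrival times so far, the noises up to the last arrival and the remote randomization. These determine $u_k$ and $\bar x_k$, and the conditional mean of $X_j$ is $\mu_j$. So every remote strategy has $\mathbb E|u_k-Kx_k|_H^2\ge\mathbb E|\tilde x_k|_\Gamma^2$, and (4) is a best response.

Now take any local strategy. Conditionally on the history at an arrival, its behavior during the next cycle is a rule. A cycle begun before $N-L$ therefore contributes at most $\kappa+\max U_L$ in conditional mean to $\sum_{k<N}g(\tilde x_k)$. The remaining cycles contribute at most $L\sup g$. By compactness and (5), $\kappa+\max U_L\downarrow\kappa+\max U=0$. Hence $\limsup_NN^{-1}\sum_{k<N}\mathbb Eg(\tilde x_k)\le0$, and by (7) the deviation does not pay. ∎

**Theorem 1.** Under Assumptions 1 and 2, for every $b\ge1$, the game (1)–(2) has a stationary Nash equilibrium if and only if $qa^2<1$, that is, $p>p_c=1-a^{-2}$.

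*Proof. Necessity.* Lemma 1(b) gives $D_j\ge q^j\,\mathbb E|e_j|_\Gamma^2\ge(qa^2)^j/C$, and $\sum_jD_j$ must be finite.

*Sufficiency.* Let $\mathcal U(\chi,\kappa)=\max_{\chi'}U(\chi')$. By (5), $U$ is jointly upper semicontinuous, so $\mathcal U$ is upper semicontinuous.

Truncating $\chi'$ at $L$ lowers $U$ by at most $\sum_{j>L}\mathbb E\bar g_j$. Thus $\mathcal U$ is also the supremum over truncated rules. For such a rule, $U$ is finite and continuous in $(\chi,\kappa)$, since $\mathbb E|g_j|\le Cja^{2j}+|\kappa|$ and $qa^2<1$. Hence $\mathcal U$ is finite and continuous.

The function $\kappa\mapsto\kappa+\mathcal U(\chi,\kappa)$ increases with slope at least one. It therefore has a unique zero $\kappa(\chi)$, which is continuous in $\chi$. Send $\chi$ to the set of maximizers of $U$ for $\kappa=\kappa(\chi)$. This correspondence on the compact convex set $\mathcal X$ has a closed graph and nonempty convex values, so it has a fixed point by the Kakutani–Fan–Glicksberg theorem [14].

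At the fixed point, $U(\chi)=-\kappa$. This means that $\sum_jD_j<\infty$ and $\kappa=\epsilon D$, so Lemma 2 applies. ∎

## IV. Equilibrium Cost

From now on $qa^2<1$, $\chi$ is any stationary Nash equilibrium, and
$$\kappa=\epsilon D,\qquad\Lambda=\ln(2+D),\qquad s=qa,\qquad h=(1-s)/s.$$

### A. Preliminaries

Choose $f$ with $f^TA=af^T$ and $f^Tv=1$. Scale $v$ and $f$ so that $c^Tv>0$ and $Z=\sum_{i\ge1}a^{-i}f^T\xi_i$ is standard normal. By Assumption 2, there is $\rho$ with $a^{-1}<\rho^2<1$ such that
$$X_j=a^j(Zv+Y_j),\qquad\mathbb E|Y_j|^2\le C\rho^{4j}.$$
For $x\ge1$, let $G(l,x)=\{|Y_i|\le x\rho^i\text{ for all }i\ge l\}$. Lemma 1(a) gives
$$\mathbb P(G(l,x)^c)\le C\exp(-x^2\rho^{-2l}/C).\tag{9}$$

Define
$$m_j=\frac{\mathbb E[Z\chi_j]}{S_j},\qquad t_j=(1-s)\sum_{i\ge0}s^im_{j+i},\qquad\text{so that}\quad t_{j+1}-t_j=h(t_j-m_j).\tag{10}$$
By Lemma 1(a), $|m_j|,|t_j|\le C\sqrt j$ and $|a^{-j}\mu_j-m_jv|\le C\rho^j$.

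The value of being silent at age $j$ and always transmitting afterwards is
$$V_j=\sum_{i\ge0}q^i\,\mathbb E[g_{j+i}\mid\mathcal G_j]=\ell_j-\epsilon\Pi_j+\kappa/p,$$
where $\ell_j=\sum_iq^ic^T(A^iX_j-\mu_{j+i})$ and $\Pi_j=\sum_iq^i\,\mathbb E[|e_{j+i}|_\Gamma^2\mid\mathcal G_j]$. With $c_0=c^Tv/(1-s)>0$, the preceding estimates give
$$\ell_j=c_0a^j(Z-t_j+R_j),\qquad|R_j|\le C(|Y_j|+\rho^j),\qquad0\le\Pi_j\le C(|X_j|^2+ja^{2j}).\tag{11}$$
Since $\chi'_j=q^j+\sum_{i\le j}q^{j-i}\omega_i'$, we obtain a version of the standard performance-difference identity:
$$U(\chi')=U(\chi^0)+\sum_{j\ge1}\mathbb E[V_j\omega_j'].\tag{12}$$
The sums may be interchanged because $\sum_j\mathbb Eg_j^+<\infty$.

**Lemma 3.**

(a) $\kappa\le C$, $D\le Cb$ and $T\le C\Lambda$. Every rule $\chi'$ satisfies $\sum_j\mathbb E[V_j\omega'_j]\le C$.

(b) $\omega_j=p\chi_{j-1}$ almost surely on $\{V_j>0\}$. For $F\in\mathcal G_j$, $\sum_{i\ge j}\mathbb E[V_i\omega_i;F]\ge0$.

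(c) For $j\ge1$, $\mathbb E[\ell_j\chi_j]\le C\Lambda S_j$ and $\sum_{i>j}D_i\le CS_j\,(ja^{2j}+b\sqrt j\,a^j+b\Lambda)$.

(d) For every event $F$, $\sum_i\mathbb E[V_i^+\omega_i;F]\le C(2+D)^2\,\mathbb P(F)^{1/4}$.

*Proof.* (a) Lemma 1(a) gives $U(\chi^0)\ge-C$. By (12), $\sum_j\mathbb E[V_j\omega_j']\le C-\kappa$. Taking $\chi'=\chi^0$ bounds $\kappa$, and hence $D=2b\kappa$. Splitting according to whether $|e_j|_\Gamma^2>2D$ and using Lemma 1(b) gives $T\le1+T/2+C\Lambda$.

(b) Raising $\omega_j$ to $p\chi_{j-1}$ on $\{V_j>0\}$, with the other $\omega_i$ unchanged, preserves (3). So does setting $\omega_i=0$ on $F$ for all $i\ge j$. Neither change can increase (12).

(c) Put $\Delta_i=\chi_i-q^{i-j}\chi_j\in[0,\chi_j]$. Comparison with the truncation at $j$ gives $\sum_{i>j}\mathbb E[g_i\Delta_i]\ge0$. Since $\mathbb E[e_i\chi_i]=0$, the terms $c^Te_i$ contribute $-\mathbb E[\ell_j\chi_j]$ to this sum. Moreover,
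$$\kappa-\epsilon|e_i|_\Gamma^2\le\kappa1\{|e_i|_\Gamma^2\le2D\}-\tfrac\epsilon2|e_i|_\Gamma^2.$$
By Lemma 1(b),
$$\mathbb E[\ell_j\chi_j]+\frac\epsilon2\sum_{i>j}\mathbb E[|e_i|_\Gamma^2\Delta_i]\le C\Lambda S_j.$$
The first claim follows. We also get $\sum_{i>j}D_i\le\mathbb E[\Pi_j\chi_j]+4b\,(C\Lambda S_j+\mathbb E[|\ell_j|\chi_j])$. Now use (11) and Lemma 1(a).

(d) Jensen's inequality gives $(V_i^+)^2\le p^{-1}\sum_lq^l\,\mathbb E[(g_{i+l}^+)^2\mid\mathcal G_i]$. Hence
$$\sum_i\mathbb E[(V_i^+)^2\omega_i]\le p^{-1}\sum_i\mathbb E[(g_i^+)^2\chi_i]\le C(1+D)T.$$
Splitting at $|e_i|_\Gamma=a^{i/3}$ gives $S_i\le(DT+C)a^{-2i/3}$. Thus
$$\sum_i\mathbb E[\omega_i;F]\le\mathbb P(F)^{1/2}\sum_iS_i^{1/2}\le C(1+DT)^{1/2}\,\mathbb P(F)^{1/2}.$$
Combine the two bounds by the Cauchy–Schwarz inequality and use (a). ∎

### B. The second critical arrival probability

Let $\lambda\in(a,1/q)$ solve
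$$\frac1{1-q\lambda}-\frac1{1-qa}=\frac1{\ln\lambda}.\tag{13}$$
The solution exists and is unique, since the left side increases from $0$ to $\infty$ and the right side decreases. Let $q^*$ be the unique root in $(0,a^{-2})$ of
$$(1-qa)(1-qa^2)=2qa(a-1)\ln a,\tag{14}$$
and put $p^*=1-q^*>p_c$. Comparing the two sides of (13) at $a^2$ shows that $\lambda-a^2$ has the sign of $p-p^*$.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $p_c<p<1$. The following statements hold uniformly over all stationary Nash equilibria of the game (1)–(2).

1) If $p>p^*$, then $J^R\le C$ for all $b\ge1$.

2) If $p\le p^*$, then
$$J^R=b^{\alpha+o(1)}\quad\text{as }b\to\infty,\qquad\alpha=2-\frac{\ln\lambda}{\ln a}.$$
Here $0<\alpha<1$ for $p<p^*$, and $\alpha=0$ for $p=p^*$.

3) For fixed $\eta>0$, $S_j/S_{j-1}\to1/\lambda$ as $b\to\infty$, uniformly in $\eta\log_ab\le j\le(1-\eta)\log_ab$.

The proof rests on three propositions. Call a sequence of triples $(b,\chi,j)$ *moderate* if each $\chi$ is a stationary equilibrium for its $b$ and
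$$j\to\infty,\qquad\Lambda=O(j),\qquad\limsup j/\log_ab<1.$$
The propositions concern an arbitrary moderate sequence, and their inequalities hold eventually along it. For fixed $\theta\in(0,1)$, replacing $j$ by any $i\in[\theta j,j+\sqrt j]$ gives another moderate sequence. Each conclusion therefore holds uniformly over these ages.

A quantity is *negligible* if it is $O(e^{-Lj})$ for every $L$. By (9), $\mathbb P(G(\lceil\theta j\rceil,1)^c)$ is negligible, whereas $\bar\Phi(t_j)\ge e^{-Cj}$.

Along a moderate sequence, $\epsilon a^j$ is exponentially small in $j$. By (11),
$$V_i\ge c_0a^i\,(Z-t_i+R_i-C\epsilon a^jj^2)\qquad\text{if } i\le j,\ |Z|\le j,\ |Y_i|\le j.\tag{15}$$
Using (9) and (11), fix a constant $i_0$ such that, for all $x\ge1$,
$$\mathbb P(G(i_0,x)^c)\le Ce^{-3x^2},\qquad|R_i|\le x/4\ \text{ on }G(i_0,x)\text{ for }i\ge i_0.\tag{16}$$

**Proposition 1.** For all $i\ge j$, we have $t_i-m_i\ge-C\rho^i$ and $t_i\ge t_j-C\rho^j$. Moreover, $t_j\ge\frac13\sqrt{j\ln a}$.

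*Proof.* Lemma 3(c), (11) and Lemma 1(a) give
$$m_i-t_i\le C\rho^i+C\Lambda a^{-i}\le C\rho^i\qquad(i\ge j).$$
Summing the last identity of (10) gives the second inequality.

Let $x=\max(x_*,t_1,\dots,t_j)\le C\sqrt j$, where $x_*$ is a large constant. By (16), the event $F=G(i_0,x)\cap\{2x\le Z\le3x\}$ has probability at least $e^{-3x^2}$. By (15), $V_i\ge c_0a^i$ on $F$ for $i_0\le i\le j$.

Consider the rule that withholds exactly when $V_i>0$. It has $V_i\omega_i'\ge0$ for all $i$, and $\omega'_j\ge pq^{i_0}$ on $F$. Lemma 3(a) gives $a^je^{-3x^2}\le C$, so $x\ge\frac12\sqrt{j\ln a}$. Since $t_i\le C\sqrt i$, we have $x=t_i$ for some $i\in[j/C,j]$. The second inequality, applied from that age, gives $t_j\ge x-o(1)$. ∎

Let $\psi(z)=\mathbb E[\chi_{i_0}\mid Z=z]\in[q^{i_0},1]$. Given $Z=z$, the vector $(\xi_1,\dots,\xi_{i_0})$ is Gaussian, with mean linear in $z$ and a fixed nonsingular covariance. Its law is therefore Lipschitz in $z$ in total variation, so $\psi$ is $C$-Lipschitz.

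**Proposition 2.** For each fixed Borel function $\varphi$ with $|\varphi(x)|\le1+|x|$,
$$\mathbb E\big[\omega_j\,\varphi(t_j(Z-t_j))\big]=p\,\psi(t_j)\bar\Phi(t_j)\Big(\int_0^\infty\varphi(x)e^{-x}dx+o(1)\Big).\tag{17}$$

*Proof. Below $t_j$.* Let $F=\{a^{-j}f^TX_j<t_j-C_1\rho^j\}\in\mathcal G_j$, and note that $a^{-j}f^TX_j=Z+f^TY_j$. For a large constant $C_1$, Proposition 1 and (11) show that, on $F\cap G(j,1)$,
$$V_i\le-c_0a^i\rho^j+\kappa/p\le-1\qquad\text{for all }i\ge j.$$
By Lemma 3(b) and (d),
$$\mathbb E[\omega_j;F\cap G(j,1)]\le\sum_{i\ge j}\mathbb E[V_i^+\omega_i;G(j,1)^c]\le Ce^{2\Lambda}\,\mathbb P(G(j,1)^c)^{1/4}.$$
Hence $\mathbb E[\omega_j;Z<t_j-C\rho^j]$ is negligible.

*Above $t_j$.* By Proposition 1, there is a constant $\theta\in(0,1)$ such that $t_i\le t_j/4$ for $i<\theta j$. Let $\delta=C_2(\rho^{\theta j}+\epsilon a^jj^2)$ with $C_2$ large. This number is exponentially small. On the event
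$$G(i_0,t_j)\cap G(\lceil\theta j\rceil,1)\cap\{t_j+\delta<Z\le j\},$$
inequality (15) gives $V_i>0$ for all $i_0\le i\le j$. For $i<\theta j$, this follows from (16). For $i\ge\theta j$, it follows from $t_i\le t_j+C\rho^{\theta j}$ and $|R_i|\le C\rho^{\theta j}$. By Lemma 3(b), $\omega_j=p\chi_{i_0}$ on this event.

*Integration.* The two parts give
$$\mathbb E\big|\omega_j-p\chi_{i_0}1\{Z>t_j\}\big|\le\mathbb P(|Z-t_j|\le\delta)+Ce^{-3t_j^2}+\text{a negligible term}.$$
The right side is $\bar\Phi(t_j)$ times an exponentially small factor. On $\{|Z|\le j\}$ the test function is $O(j^2)$, and $\{|Z|>j\}$ contributes a negligible amount. So the left side of (17) equals
$$p\,\mathbb E[\psi(Z)\varphi(t_j(Z-t_j));Z>t_j]+o(\bar\Phi(t_j)).$$
As $t\to\infty$, the density of $t(Z-t)$ given $Z>t$ converges to $e^{-x}$ and is dominated by $Ce^{-x}$. The bounds on $\psi$ finish the proof. ∎

**Proposition 3.** $S_j/S_{j-1}\to1/\lambda$ and $D_j\ge a^{2j}S_j/(Cj)$.

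*Proof.* Put
$$W_j=\mathbb E\omega_j,\qquad\nu_j=\frac{W_j}{S_j}=1-\frac{qS_{j-1}}{S_j}\in[0,p],\qquad y_j=t_j(t_j-m_j).$$
By (17), $W_j\sim p\psi(t_j)\bar\Phi(t_j)$ and $\mathbb E[Z\omega_j]/W_j=t_j+(1+o(1))/t_j$. Also $\chi_{j+1}=q\chi_j+\omega_{j+1}$, and (10) gives $t_{j+1}-m_j=(t_j-m_j)/s$. Therefore
$$\frac{\nu_{j+1}}{1-\nu_{j+1}}=\frac{\nu_j}q\frac{W_{j+1}}{W_j},\qquad y_{j+1}=(1-\nu_{j+1})\frac{t_{j+1}}{t_j}\frac{y_j}s-(1+o(1))\nu_{j+1}.\tag{18}$$

*Step 1: $y_j$ is bounded.* Proposition 1 gives $y_j\ge-o(1)$. Suppose that $y_j\ge\bar y$, where $\bar y$ is a large constant. Then $t_{j+1}-t_j=hy_j/t_j>0$. Since $\bar\Phi(t+d)\le e^{-td}\bar\Phi(t)$ for $t,d\ge0$, we get $\nu_{j+1}\le Ce^{-h\bar y}$, and then $y_{j+1}\ge y_j/\sqrt s$.

Repeating this for $\lfloor\sqrt j\rfloor$ steps contradicts $|y_i|\le Ci$. Hence $y_j<\bar y$. It follows that $t_{j+1}-t_j\to0$ and
$$\frac{\nu_{j+1}}{\nu_j}=(1+o(1))\,\frac{1-\nu_{j+1}}q\,e^{-hy_j}.\tag{19}$$
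Every subsequential limit of $(\nu_{j+i},y_{j+i})_{i\in\mathbb Z}$ is thus an *orbit*, meaning a two-sided sequence in $[0,p]\times[0,\bar y]$ with
$$\frac{\nu^{i+1}}{1-\nu^{i+1}}=\frac{\nu^i}qe^{-hy^i},\qquad y^{i+1}=\frac{1-\nu^{i+1}}s\,y^i-\nu^{i+1}.\tag{20}$$

*Step 2: $\nu_j$ is bounded away from zero.* An orbit with $\nu^0=0$ has $y^i=s^{-i}y^0$ for $i\ge0$, so $y^0=0$. The set of orbits is compact. Hence there is $\hat\nu>0$ such that $(1-\nu^1)e^{-hy^0}\ge q^{1/4}$ on every orbit with $\nu^0\le\hat\nu$.

The ratio in (19) is then at least $q^{-1/2}$ when $\nu_j\le\hat\nu$, and at least $e^{-h\bar y}/2$ in all cases. Thus
$$\nu_{j+1}\ge\min(q^{-1/2}\nu_j,\underline\nu),\qquad\underline\nu=\hat\nu e^{-h\bar y}/2.$$
Iterate this from age $i=\lceil\theta j\rceil$, where $\nu_i\ge W_i\ge e^{-Ci}$. For a small constant $\theta$, the result is $\nu_j\ge\underline\nu$.

*Step 3: every limit orbit is the fixed point.* We use a sign argument of the kind familiar from planar competitive maps [15]. By (13), the point $\nu^*=1-q\lambda$, $y^*=(\ln\lambda)/h$ is fixed by (20). Put $\zeta_i=\ln(\nu^i/\nu^*)$ and $\tau_i=y^i-y^*$. Both sequences are bounded. The mean value theorem turns (20) into
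$$k_i\zeta_{i+1}=\zeta_i-h\tau_i,\qquad\tau_{i+1}=\frac\lambda a\tau_i-l_i\zeta_{i+1},$$
where $l_i>0$ and $k_i\ge k_*:=1/(1-\min(\underline\nu,\nu^*))>1$.

Suppose that $\zeta_i\le0\le\tau_i$, not both zero. Then $\zeta_{i+1}<0$ and $\tau_{i+1}>(\lambda/a)\tau_i$. Iterating makes $\tau$ unbounded, because $\lambda>a$. The opposite signs are excluded in the same way. So $\zeta_i$ and $\tau_i$ either both vanish or have the same strict sign.

If both are positive, then $\zeta_{i+1}\le0$ would give $\tau_{i+1}>0$, which was just excluded. Hence $0<\zeta_{i+1}\le\zeta_i/k_*$. By symmetry, $|\zeta_{i+1}|\le|\zeta_i|/k_*$ for every $i\in\mathbb Z$. Boundedness as $i\to-\infty$ forces $\zeta\equiv0$.

Thus $\nu_j\to\nu^*$, and $S_j/S_{j-1}=q/(1-\nu_j)\to1/\lambda$.

*Step 4: the error is large.* On $G(j,1)\cap\{t_j(Z-t_j)\ge1\}$ we have $Z-m_j\ge1/t_j-C\rho^j$, and so $|e_j|_\Gamma\ge a^j/(C\sqrt j)$. By (17), the integral of $\omega_j$ over this event is $(e^{-1}+o(1))\nu^*S_j$. Since $\chi_j\ge\omega_j$, the bound on $D_j$ follows. ∎

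*Proof of Theorem 2.* Statement 3) follows from Proposition 3, because $\Lambda\le\ln(Cb)$.

For the other statements, fix a small $\eta>0$, and let $C_\eta$ denote constants that may also depend on $\eta$. Since $D\le Cb$, we may assume that $b$ is large. There is an integer $j_0=j_0(\eta)$ such that every equilibrium satisfies
$$e^{-\eta}\le\lambda S_j/S_{j-1}\le e^\eta,\qquad D_j\ge a^{2j}S_j/(Cj)$$
for all $j_1<j\le j_2$, where
$$j_1=j_0+\lceil\eta\Lambda\rceil,\qquad j_2=\lfloor(1-\eta)\log_ab\rfloor.$$
Otherwise, counterexamples with $j_0\to\infty$ would form a moderate sequence contradicting Proposition 3.

Put $\Theta=q^{-j_1}\le C_\eta(2+D)^{\eta\ln(1/q)}$. Using $q^j\le S_j\le1$ for $j\le j_1$, together with $\lambda<1/q$, we obtain
$$\Theta^{-1}(e^\eta\lambda)^{-j}\le S_j\le\Theta\,(e^\eta/\lambda)^j\qquad(j\le j_2).\tag{21}$$
Apply Lemma 1(a) up to age $j_2$ and Lemma 3(c) beyond it. This gives
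$$D\le\sum_jD_j\le C_\eta\Theta\Big[\sum_{j\le j_2}j\,(a^2e^\eta/\lambda)^j+b^2(e^\eta/\lambda)^{j_2}\Big].$$

If $p>p^*$, then $\lambda>a^2$. For small $\eta$ the bracket is bounded in $b$, and $D\le C_\eta(2+D)^{1/2}$. So $D$ is bounded, which proves 1).

If $p\le p^*$, the bracket is at most $C_\eta b^{\alpha+C\eta}$, and $\Theta\le C_\eta b^{C\eta}$ because $D\le Cb$. Hence $D\le C_\eta b^{\alpha+C\eta}$. Conversely, $j_1<j_2$ for small $\eta$ and large $b$. By (21) and $T\le C\Lambda$,
$$D\ge\frac{D_{j_2}}T\ge\frac{a^{2j_2}S_{j_2}}{Cj_2\Lambda}\ge\frac{b^{\alpha-C\eta}}{C_\eta}.$$
Since $\eta$ is arbitrary and $J^R=\mathrm{Tr}(P\Sigma)+D$, statement 2) follows. ∎

**Remark 2.** During a long silence, the local player withholds when the unstable component $Z$ exceeds $t_j$. The remote player's growing suspicion keeps raising this threshold. Packets then arrive at the effective rate $1-1/\lambda<p$, and $p^*$ is the channel quality at which this rate equals $p_c$. Neither $p^*$ nor $\alpha$ depends on $B,Q,M,\Sigma,r$ or the other poles.

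**Remark 3.** By Lemma 2, both players pay the same excess $D$. For $p_c<p<p^*$ and large $b$, both are therefore worse off than under compulsory transmission, by an amount that tends to infinity.

## V. Numerical Example

Take the plant of the example in [1] with its local actuator removed:
$$A=\begin{bmatrix}1.2&0\\0&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1&0.2\\0&0.1\end{bmatrix},\qquad Q=M=\Sigma=I_2.$$
Assumptions 1 and 2 hold for every $r$ outside one line. Here $p_c\approx0.306$, while (14) gives $p^*\approx0.421$. The table evaluates (13) and Theorem 2; it is not a simulation.

| $p$ | $\lambda$ | Effective rate $1-1/\lambda$ | Growth of $J^R$ in $b$ |
|---|---|---|---|
| 0.31 | 1.299 | 0.230 | $\alpha\approx0.57$ |
| 0.35 | 1.344 | 0.256 | $\alpha\approx0.38$ |
| 0.40 | 1.410 | 0.291 | $\alpha\approx0.12$ |
| 0.50 | 1.575 | 0.365 | bounded |

For a dominant pole $a=2$, stationary equilibria exist at any loss rate below $25\%$. The threshold for a remote cost bounded in $b$ is a loss rate of about $12.9\%$.

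## VI. Conclusion

We let the local player of a local and remote game conceal packets among channel losses. The results cover a local player without an actuator, a generic set-point disagreement and a simple dominant pole $a>1$. Stationary equilibria exist down to the cooperative threshold $p_c$. Between $p_c$ and the threshold $p^*$ of (14), however, the remote cost in all of them grows as an explicit power of the disagreement. At $p=p^*$ we prove only $J^R=b^{o(1)}$, so boundedness there is open. Local actuation, negative or complex dominant poles, and equilibria with memory across arrivals are not covered.

## References

[1] X. Li, Q. Qi and X. Lv, "Open-loop and closed-loop local and remote stochastic nonzero-sum game with inconsistent information structure," arXiv:2212.08988, 2022.

[2] Y. Ouyang, S. M. Asghari and A. Nayyar, "Optimal local and remote controllers with unreliable communication," arXiv:1606.07215, 2016.

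[3] Y. Ouyang, S. M. Asghari and A. Nayyar, "Optimal infinite horizon decentralized networked controllers with unreliable communication," arXiv:1806.06497, 2018.

[4] X. Liang and J. Xu, "Control for networked control systems with remote and local controllers over unreliable communication channel," arXiv:1803.01336, 2018.

[5] X. Li, Q. Qi and K. Ding, "Noncooperative game in multi-controller system under delayed and asymmetric information," arXiv:2603.29783, 2026.

[6] D. Maity, A. Anastasopoulos and J. S. Baras, "Linear quadratic games with costly measurements," arXiv:1709.06910, 2017.

[7] S. Aggarwal, T. Başar and D. Maity, "Communication and control co-design in non-cooperative games," arXiv:2503.00313, 2025.

[8] T. Soleymani, J. S. Baras, S. Hirche and K. H. Johansson, "Foundations of value of information: A semantic metric for networked control systems tasks," arXiv:2403.11927, 2024.

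[9] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, 1982.

[10] F. Farokhi, A. M. H. Teixeira and C. Langbort, "Estimation with strategic sensors," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[11] R. A. Dye, "Disclosure of nonproprietary information," *J. Accounting Research*, vol. 23, 1985.

[12] M. B. Gietzmann and A. J. Ostaszewski, "The sound of silence: Equilibrium filtering and optimal censoring in financial markets," arXiv:1606.04039, 2016.

[13] I. Kremer, A. Schreiber and A. Skrzypacz, "Disclosing a random walk," *J. Finance*, vol. 79, pp. 1123–1146, 2024.

[14] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[15] H. L. Smith, "Planar competitive and cooperative difference equations," *J. Difference Equ. Appl.*, vol. 3, 1998.
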